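# Finding the Proxy: Off-Policy Evaluation with Hidden Actions Needs $k^{5/3}/\log k$ Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the actions in an offline dataset are recorded with error, the next state can serve as a proxy for the true action, and the value of a policy remains identified. The estimator of Bian, Zhou and Cui (2026) uses a *known* feature of the next state whose mean separates the actions. We determine the cost of doing without this knowledge. Consider a well-covered Markov decision process with $k$ states whose two transition laws are separated in total variation. The minimax number of transitions needed for a small root mean squared error $\varepsilon$ is, up to constant factors,
$$\frac{k^{5/3}}{\log k}\,\log^{4/3}\frac1\varepsilon+\frac{k^{4/3}}{\varepsilon^{2/3}}+\frac1{\varepsilon^2}.$$
The lower bound holds even when the behavior policy is a known fair coin. Near $n=k^{5/3}$ transitions, the minimax mean squared error falls from a constant to $k^4/n^3$ within a polylogarithmic window. The root-$n$ rate is attainable if and only if $n\gtrsim k^2$. With a known feature, or with observed actions, it is already attainable at $n=k^{4/3}$.

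## 1 Introduction

Off-policy evaluation (OPE) estimates the long-run reward of a target policy from data collected under another policy. When actions are recorded correctly, efficient estimators are available (Yin and Wang, 2020; Kallus and Uehara, 2022). In health records and similar sources, however, the recorded action is often a noisy version of the one taken.

Bian, Zhou and Cui (2026) showed that OPE is still possible in this case. Given the state, the recorded action, the reward and the next state are three conditionally independent measurements of the true action. Such measurements identify a latent class model (Mahajan, 2006; Hu, 2008; Allman et al., 2009). Building on Zhou and Tchetgen Tchetgen (2024), they constructed a multiply robust, asymptotically normal estimator called LURE.

Our question comes from a gap between their identification and estimation results. Identification only asks that the law of the next state depend on the action. LURE asks for a known function $l$ of the next state whose conditional mean differs by a constant between the actions. In their experiments, $l$ is a coordinate selected by a partial correlation rule. If the two transition laws are far apart in total variation, a separating feature exists at every state. Can it be learned at little cost, so that the guarantees extend to the model in which the value is identified? We show that the cost is a power of the number of states, and we determine it.

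Known thresholds for related problems with $k$ strata and observed actions are at most linear in $k$. For the average treatment effect, Zeng et al. (2024) proved a lower bound of order $1/n+k^2/(n\log n)^2$, and Tan and Syrgkanis (2026) report a matching estimator. See Ma et al. (2021) for bandits with many actions. On the other side, learning a latent class distribution takes a sample size linear in the alphabet (Huang et al., 2016; Tang et al., 2026). Doing so at each state takes order $k^2$ transitions. We know of no earlier result that locates hidden-action OPE between these orders.

We use two established sets of tools.

- From closeness testing we take the mixture of heavy and light symbols behind its $k^{2/3}$ sample complexity (Batu et al., 2013; Valiant, 2011; Chan et al., 2014), and the flattening device of Diakonikolas and Kane (2016). Canonne et al. (2018) combined flattening with unbiased polynomial statistics across strata.
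- From functional estimation we take polynomial approximation and moment matching (Lepski et al., 1999; Jiao et al., 2015), particularly the Chebyshev constructions of Wu and Yang (2019). Our truncation by total order is in the spirit of Sherstov (2013).

***Challenges and contributions.*** The value averages over $k$ states, so it might be estimable even when no single state's proxy can be learned. A lower bound must exclude every way of pooling weak evidence across states. An upper bound must carry out this pooling for a nonlinear function of the local laws, and then pass the result through the Bellman equation without losing degree or variance. We address the first difficulty by matching moments of an unknown collision rate. For the second, we expand the importance weights and the Bellman series in a single auxiliary variable, and estimate the truncated expansion without bias. The resulting sample complexity bounds agree up to constants, for every split of the data into trajectories of equal length.

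***Organization.*** Section 2 fixes notation, and Section 3 gives the model and an identification formula. Section 4 constructs the estimator, and Section 5 states the bounds. Section 6 describes the hard instances, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

Consider a Markov decision process (MDP) with states $\mathcal S=\{1,\dots,k\}$, actions $\{0,1\}$, transition kernel $q(y\mid s,a)$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have means $\theta_R(s,a)$. The initial distribution $p_e$ is uniform. For a policy $\pi$, let $P^\pi$ be its state transition matrix and $r^\pi$ its vector of mean rewards. Its value and discounted state visitation are
$$V(\pi)=p_e^\top(I-\gamma P^\pi)^{-1}r^\pi,\qquad p^{*\top}=(1-\gamma)\,p_e^\top(I-\gamma P^\pi)^{-1}.$$

The data are $N$ independent trajectories of $T$ transitions each, started from $p_e$ and generated by a behavior policy $b$. Put $n=NT$. A transition is observed as $(S,\widetilde A,R,S')$, where $\widetilde A\in\{0,1\}$ is a surrogate for the hidden action $A$. Write $\theta_{\widetilde A}(s,a)=\mathbb E(\widetilde A\mid S=s,A=a)$, and
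$$\Delta_{\widetilde A}(s)=\theta_{\widetilde A}(s,1)-\theta_{\widetilde A}(s,0),\qquad \Delta_R(s)=\theta_R(s,1)-\theta_R(s,0).$$
Replacing $R$ by a Bernoulli$(R)$ draw changes neither the value nor the assumptions below. We therefore take $R$ to be binary.

Fix $c_0\in(0,1/20]$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\gamma,c_0)$. Throughout, $k$ exceeds such a constant and $n\ge k^{4/3}$. This range begins well below the threshold for consistency.

## 3 RL with an Unknown Proxy Feature

**Assumption 3.1.** The following hold for all states $s,y$ and actions $a$.

1. *(Conditional independence)* $\widetilde A$, $R$ and $S'$ are mutually independent given $(S,A)$.
2. *(Separation)* $\Delta_{\widetilde A}(s)\ge c_0$, $|\Delta_R(s)|\ge c_0$, and $\mathrm{TV}\{q(\cdot\mid s,1),q(\cdot\mid s,0)\}\ge c_0$.
3. *(Coverage)* $b(a\mid s)\ge c_0$, $p^*(s)\le 1/(c_0k)$, and $\sum_{s'}P^b(s',y)\le1/c_0$.
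4. *(Visits)* With probability at least $1-1/n$, at least $c_0n/k$ observed transitions start from each state.

The first two conditions quantify the identifying assumptions of Bian, Zhou and Cui (2026). The last two spread the data and the target evenly over the states, so that any difficulty is due to the hidden action. The fourth is automatic when $T=1$.

For a known target policy $\pi$, define
$$\mathcal R=\inf_{\widehat V}\ \sup\ \mathbb E\{\widehat V-V(\pi)\}^2 .$$
The supremum is over all models satisfying Assumption 3.1, and estimators may be randomized.

We first put the classical identification argument in a form that needs no feature. Fix a state $s$ and suppress it from the notation. Let $X=(\widetilde A,R)$, with values $x=(\tilde a,r)$. Define vectors in $\mathbb R^4$ by
$$p_y(x)=\Pr(X=x,S'=y\mid S=s),\qquad e_{\widetilde A}(x)=\tilde a,\qquad e_R(x)=r.$$
For positive numbers $\phi_y$, put
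$$\bar p=\sum_yp_y,\quad G=\sum_y\phi_yp_yp_y^\top,\quad \Pi=I-\bar p\mathbf 1^\top,\quad M=\Pi G\Pi^\top e_R,\quad \chi=e_R^\top M. \tag{1}$$
The matrix $G$ describes *collisions*, that is, pairs of transitions from $s$ that reach the same next state.

For $z=(\bar p,\xi)\in\mathbb R^8$, let $e_C(x)=(\tilde a-e_{\widetilde A}^\top\bar p)(r-e_R^\top\bar p)$. Define the polynomials
$$g_0=e_R^\top\xi,\qquad g_1=e_C^\top\xi,\qquad g_2=(e_C^\top\bar p)(e_{\widetilde A}^\top\xi),$$
and the weight
$$W(z;\tilde a)=1+\frac{\{2\pi(1\mid s)-1\}\sqrt{g_1^2+4g_0g_2}+g_1}{2g_2}\,\big(\tilde a-e_{\widetilde A}^\top\bar p\big). \tag{2}$$

**Theorem 1 (Identification).** *Under Assumption 3.1,*
$$\chi=\{b(0\mid s)b(1\mid s)\Delta_R\}^2\sum_y\phi_y\{q(y\mid s,1)-q(y\mid s,0)\}^2\ \ge\ \frac{c_0^6}{\sum_y\phi_y^{-1}} .$$
*If $\xi$ is any positive multiple of $M$, then*
$$\mathbb E\{W(z;\widetilde A)\mid S=s,A=a\}=\pi(a\mid s)/b(a\mid s).$$

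Restoring the index $s$, define for any weights $w(s,\tilde a)$
$$P_w(s,y)=\sum_xw(s,\tilde a)\,p_{s,y}(x),\qquad r_w(s)=\sum_{x,y}w(s,\tilde a)\,r\,p_{s,y}(x). \tag{3}$$
By conditional independence, the weights of Theorem 1 give $P_w=P^\pi$ and $r_w=r^\pi$.

## 4 Estimation Procedure

Near the threshold, the noise in an estimate of $M$ can exceed $M$ itself, so we cannot plug it into (2). We instead approximate $V(\pi)$ by a polynomial in the array $p=(p_{s,y}(x))$ and estimate that polynomial without bias. The constants $C_1,C_2,c_1>0$ and $t_0>1$ below are fixed in the Appendix.

***Sample splitting.*** Let $m=c_0n/(8k)$ and $L=\log n$, and set
$$\chi_0=\frac{c_0^6\,m}{k+2m},\qquad e_n=C_1\sqrt{L/m},\qquad \delta=\frac{\chi_0}{\chi_0+3e_n},\qquad \kappa=\lceil\delta^{-1/2}\rceil .$$
The order of the expansion is
$$J=\begin{cases}\lceil L/\log t_0\rceil,&\chi_0>C_2e_n,\\ \lfloor c_1L/\kappa\rfloor-1,&\chi_0\le C_2e_n.\end{cases}$$
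List the transitions from each state in their order of occurrence. Cut each list into consecutive folds of independent Poisson sizes. Folds I, II and III have mean size $m$. Folds $h=0,\dots,J$ have mean size $m_h=m/\{2(h+1)^2\}$. The empirical version of $p$ in a fold is the array of counts divided by the fold's mean size.

***Flattening.*** In (1), use $\phi_{s,y}=m/(1+\mathsf n_{s,y})$, where $\mathsf n_{s,y}$ counts the transitions $s\to y$ in fold I.

***Signal strength.*** Let $\widehat p$ be the empirical array of fold II. Compute $\widehat\chi_s$ from (1), replacing $\bar p$ by $\sum_y\widehat p_y$ and $G$ by
$$\widehat G=\sum_y\phi_y\{\widehat p_y\widehat p_y^\top-\operatorname{diag}(\widehat p_y)/m\}.$$
Put $\bar\chi_s=\widehat\chi_s+2e_n$. With $\mathsf T_\kappa$ the Chebyshev polynomial of degree $\kappa$, define a polynomial $Q$ by
$$1-uQ(u)=\mathsf T_\kappa(1+\delta-u)/\mathsf T_\kappa(1+\delta).$$
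Since $\mathsf T_\kappa(1+\delta)\ge1+\kappa^2\delta\ge2$, we have $uQ(u)\in[1/2,3/2]$ on $[\delta,1]$. Given folds I and II,
$$z_s(p)=\big(\bar p_s,\ Q(\chi_s/\bar\chi_s)\,M_s/\bar\chi_s\big) \tag{4}$$
is a polynomial in $p$. It rescales $M_s$ to constant size without dividing by the unknown $\chi_s$.

***Value polynomial.*** Lemma 4 in the Appendix expands (2) as a series $\sum_{j\ge0}W_j$ of explicit polynomials. Introduce a variable $t$ and the weights
$$w(s,\tilde a)=\sum_{j\ge0}t^jW_j(z_s;\tilde a). \tag{5}$$
Let $\widehat P_w^{(h)}$ and $\widehat r_w^{(h)}$ be the versions of (3) from fold $h$, and put
$$\widehat F(z,t)=\sum_{h=0}^Jp_e^\top\big(t\gamma\widehat P_w^{(0)}\big)\cdots\big(t\gamma\widehat P_w^{(h-1)}\big)\,\widehat r_w^{(h)} .$$
Define $\widehat F_J(z)$ as the sum of the coefficients of $t^0,\dots,t^J$. The same variable counts time steps and orders of approximation. As a result, $\widehat F_J$ has degree $O(J+1)$, whereas two separate truncations would give degree of order $J^2$.

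> **Algorithm 1.**
> 1. Form the folds and compute $\phi_{s,y}$ and $\bar\chi_s$. Return $0$ if $J<0$, a list runs out, or some $\bar\chi_s\le0$.
> 2. Expand $\widehat F_J(z(p))$ in monomials of the entries $p_i$ of $p$.
> 3. Replace each power $p_i^\alpha$ by $\mathsf n_i(\mathsf n_i-1)\cdots(\mathsf n_i-\alpha+1)/m^\alpha$, using the counts $\mathsf n_i$ of fold III.
> 4. Clip the result to $[0,(1-\gamma)^{-1}]$ and return it as $\widehat V(\pi)$.

## 5 Theory

The bounds are expressed through
$$\Lambda=\Big(\frac{n\log k}{k^{5/3}}\Big)^{3/4}.$$

**Theorem 2 (Error Bound).** *For every target policy $\pi$, under Assumption 3.1,*
$$\mathbb E\{\widehat V(\pi)-V(\pi)\}^2\le C\Big(e^{-c\Lambda}+\frac{k^4}{n^3}+\frac1n\Big).$$

**Theorem 3 (Lower Bound).** *Let $\pi$ always take action $1$. For all $N,T$ with $n=NT\ge k^{4/3}$,*
$$\mathcal R\ge c\Big(e^{-C\Lambda}+\frac{k^4}{n^3}+\frac1n\Big).$$
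*The bound continues to hold when $b\equiv1/2$ is known.*

The two bounds differ in the constant multiplying $\Lambda$. This changes the required sample size by only a constant factor.

**Corollary 1 (Sample Complexity).** *Let $\pi$ be as in Theorem 3, and put*
$$n^*(\varepsilon)=\frac{k^{5/3}}{\log k}\log^{4/3}\frac1\varepsilon+\frac{k^{4/3}}{\varepsilon^{2/3}}+\frac1{\varepsilon^2}.$$
*For $\varepsilon$ below a constant, $\mathcal R\le\varepsilon^2$ if $n\ge Cn^*(\varepsilon)$, and $\mathcal R>\varepsilon^2$ if $n\le cn^*(\varepsilon)$. The risk has the following orders.*

| Number of transitions | Order of $\mathcal R$ |
|---|---|
| $k^{4/3}\le n\le k^{5/3}/\log k$ | $1$ |
| $n=\lceil k^{5/3}\rceil$ | $\exp\{-\Theta(\log^{3/4}k)\}$ |
| $Ck^{5/3}\log^{1/3}k\le n\le k^2$ | $k^4/n^3$ |
| $n\ge k^2$ | $1/n$ |

The excess over $1/n$ is entirely due to not knowing the feature.

**Proposition 1 (Known Feature).** *Suppose Assumption 3.1 holds, and we are given $l:\mathcal S^2\to[-1,1]$ such that*
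$$\Big|\sum_yl(s,y)\{q(y\mid s,1)-q(y\mid s,0)\}\Big|\ge c_0\quad\text{for all }s.$$
*Then a modification of Algorithm 1 has mean squared error at most $C/n$ for all $n\ge k^{4/3}$. The same is true if $A$ is observed.*

Three comments help to interpret these results. First, a feature as in Proposition 1 always exists under Assumption 3.1: take the sign of $q(y\mid s,1)-q(y\mid s,0)$. At $n=k^{5/3}/\log k$, being told this feature reduces the risk from a constant to $O(1/n)$. Theorem 3 applies in particular to LURE combined with any rule for selecting $l$ from the data.

Second, Theorem 4 of Bian, Zhou and Cui (2026) requires nuisance errors smaller than $n^{-1/4}$. With $k$ unrestricted cells, these errors are of order $(k/n)^{1/2}$ at best, so the requirement calls for $n\gg k^2$. When the feature is unknown, Theorem 3 shows that no method is uniformly root-$n$ consistent with $n=o(k^2)$. When the feature is known, Proposition 1 shows that far fewer transitions suffice for that rate.

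Third, the rate exponent is discontinuous. If $n=k^\alpha$, then $-\log\mathcal R/\log k$ tends to $0$ for $\alpha\le5/3$, and to $\min(3\alpha-4,\alpha)$ for $\alpha>5/3$. It jumps from $0$ to $1$ at the threshold. Below the threshold, every estimator faces a bias shared by all states. Above it, that bias can be removed, and the remaining noise averages over $k$ states.

## 6 A Hard Tabular MDP

We now describe the instances behind Theorem 3. Let $k_2=\lfloor k/4\rfloor$ and $k_1=k-2k_2$. Split $\mathcal S$ into a set $\mathcal S_1$ of $k_1$ states and a set $\mathcal S_2$ of $k_2$ pairs of states. The states of $\mathcal S_2$ are labeled $(i,u)$, with $i\le k_2$ and $u=\pm1$. The behavior policy is $b\equiv1/2$.

***Surrogate and reward.*** For $\beta_s\in[3/5,4/5]$, set $\alpha_s=1/(2\beta_s)$ and
$$\theta_{\widetilde A}(s,a)=\frac{1+(2a-1)\alpha_s}2,\qquad \theta_R(s,a)=\frac{1+(2a-1)\beta_s}2. \tag{6}$$
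On $\mathcal S_2$, take $\beta_s=3/5$. The misclassification rate is below $19\%$ everywhere. Because $\alpha_s\beta_s$ is fixed, the law of $(\widetilde A,R)$ given $S$ carries no information about $\beta_s$.

***Transitions.*** From $\mathcal S_2$, action $1$ leads to a uniform state of $\mathcal S_1$, and action $0$ to a uniform state of $\mathcal S_2$.

Let $\bar m=2n/k$ and $\rho=\bar m/k_2$, and suppose $\rho\le1/2$. Each $s\in\mathcal S_1$ has a parameter $\lambda_s\in[2\rho,1]$. Independently for each such $s$ and each pair $i$, draw a mass and a tilt:
$$(Z_{s,i},\tau_{s,i})=\begin{cases}(1,0)&\text{with probability }\rho\quad\text{(heavy)},\\ (\lambda_s,\pm1)&\text{with probability }\rho/(2\lambda_s)\text{ each}\quad\text{(light)},\\ (0,0)&\text{otherwise.}\end{cases}$$
With $Z_s=\sum_iZ_{s,i}$, put
$$q\{(i,u)\mid s,a\}=\frac{Z_{s,i}}{2Z_s}\{1+(2a-1)\,u\,\tau_{s,i}\}.$$
If $Z_s=0$, the row may be defined arbitrarily.

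About half of the transitions from $s$ reach a light pair. For those, the next state determines the action exactly, but through an unknown sign. Information about $\beta_s$ therefore comes only from light pairs that are reached at least twice. Such repeats have rate proportional to $\lambda_s$, and are masked by the uninformative repeats on heavy pairs. Letting $\lambda_s$ vary across states prevents the remaining information from being pooled.

## 7 Discussion

We have determined the sample complexity of hidden-action OPE when the next state is a strong proxy but the way to read it is unknown. Uniform consistency holds exactly when $n\log k/k^{5/3}\to\infty$, and the root-$n$ rate holds exactly when $n\gtrsim k^2$.

The results have limits. We do not track the dependence on $\gamma$ or $c_0$, and the upper bound uses the balanced coverage in Assumption 3.1. Algorithm 1 establishes attainability, and we make no claim that it is computationally practical. Finally, the separating feature in our hard instances varies with the current state. The smaller model in which one unknown feature is promised to work at every state permits more pooling, and Theorem 3 does not cover it.

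## References

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.

Bian, Z., Zhou, Y. and Cui, Y. (2026). Learning from the unseen: Offline reinforcement learning with hidden actions. arXiv:2607.25241.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *J. Econometrics* 144.

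Huang, Q., Kakade, S., Kong, W. and Valiant, G. (2016). Recovering structured probability matrices. arXiv:1602.06586.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Mahajan, A. (2006). Identification and estimation of regression models with misclassification. *Econometrica* 74.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

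Sherstov, A. (2013). Making polynomials robust to noise. *Theory Comput.* 9.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tang, R., Chhor, J., Klopp, O., Tsybakov, A. and Zhang, A. (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

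Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.

## A Auxiliary Results and Proofs

### A.1 Lemmas

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_d$ for the $L^d$ norm of a random quantity. Since $n\ge k^{4/3}$, we have $m\ge cn^{1/4}$. Thus $m$ exceeds any fixed power of $L$ when $k$ is large.

We realize the data from independent infinite lists of i.i.d. transitions, one list per state. Each visit to a state uses the next unused entry of its list. The folds at a state have total mean size at most $4m$. By Assumption 3.1(4) and a Poisson tail bound, they use only observed entries with probability at least $1-2/n$. The estimator is bounded, so at a cost of $C/n$ in the risk we may cut the folds from the infinite lists. All cell counts are then independent Poisson variables. We do this in Sections A.1, A.3 and A.6.

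**Lemma 1.** *Let $\mathsf n_i\sim\mathrm{Poisson}(mp_i)$ be independent, and let $\mathcal U$ be the linear substitution in step 3 of Algorithm 1. Let $\zeta_i$ be independent standard complex Gaussians, and put $\widetilde p_i=p_i+\sqrt{p_i/m}\,\zeta_i$. For every real polynomial $f$ and every polynomial $g$,*
$$\mathbb E(\mathcal Uf)^2=\mathbb E|f(\widetilde p)|^2,\qquad \mathbb E|g(\zeta)-g(0)|^2\le\mathbb E|\nabla g(\zeta)|^2 .$$

*Proof.* This is the orthogonality of Charlier polynomials. Let $U_\alpha$ be the image under $\mathcal U$ of the polynomial $p'\mapsto(p'-p)^\alpha$. Then
$$E_t:=\sum_\alpha U_\alpha t^\alpha/\alpha!=\prod_i(1+t_i/m)^{\mathsf n_i}e^{-t_ip_i},\qquad \mathbb E(E_tE_{t'})=\exp\Big(\sum_ip_it_it_i'/m\Big).$$
Hence the $U_\alpha$ are orthogonal with squared norms $\alpha!\,(p/m)^\alpha$. The same is true of the variables $(\widetilde p-p)^\alpha$, which proves the identity. For $g=\sum_\alpha g_\alpha\zeta^\alpha$, the two sides of the inequality are $\sum_{\alpha\ne0}\alpha!|g_\alpha|^2$ and $\sum_\alpha(\sum_i\alpha_i)\,\alpha!|g_\alpha|^2$. ∎

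**Lemma 2.** *Write $\bar q_y=P^b(s,y)$. For a sufficiently large $C_1\ge1$, with probability at least $1-1/n$, every state $s$ satisfies*
$$\sum_y\phi_y^2\bar q_y^3\le8,\qquad \chi_s\ge\chi_0,\qquad |\widehat\chi_s-\chi_s|\le e_n .$$

*Proof.* Note that $\phi_y^2\bar q_y^3=\bar q_y\{m\bar q_y/(1+\mathsf n_{s,y})\}^2$. If $m\bar q_y\ge32L$, then $\mathsf n_{s,y}\ge m\bar q_y/2$ except with probability $n^{-4}$. These terms then sum to at most $4$.

The other terms are independent and bounded by $(32L)^3/m$. Their means are at most $2\bar q_y$, because $\mathbb E(1+\mathsf n)^{-2}\le2/\lambda^2$ for $\mathsf n\sim\mathrm{Poisson}(\lambda)$. By Chernoff's bound, they sum to at most $4$ except with probability $e^{-cm/L^3}$. This gives the first claim.

Except with probability $e^{-cm}$, we have $\sum_y\phi_y^{-1}\le(k+2m)/m$. Theorem 1 then gives the second claim.

Condition on fold I and these events. By Cauchy–Schwarz and $\phi_y\le m$,
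$$|G|\le\sum_y\phi_y\bar q_y^2\le C,\qquad \sum_y\phi_y^2\bar q_y^2\le Cm,\qquad \max_y\phi_y\bar q_y\le Cm^{1/3}. \tag{7}$$
With $\epsilon_y=\widehat p_y-p_y$,
$$\widehat G-G=\sum_y\phi_y(\epsilon_yp_y^\top+p_y\epsilon_y^\top)+\sum_y\phi_y\{\epsilon_y\epsilon_y^\top-\operatorname{diag}(\widehat p_y)/m\}.$$
Each entry of the first sum, and of $\sum_y\epsilon_y$, is a centered linear form in Poisson counts. Its variance is at most $C/m$, and its coefficients are at most $Cm^{-2/3}$. Bernstein's inequality bounds it by $C\sqrt{L/m}$, except with probability $n^{-3}$.

An entry of the second sum has the form $\sum_yY_y$ with independent centered terms. The norms computed in Lemma 1 give $\mathbb EY_y^2\le2\phi_y^2\bar q_y^2/m^2$, so $\sum_y\mathbb EY_y^2\le C/m$. The Poisson moment bound $\|\mathsf n-\lambda\|_d\le C(\sqrt{d\lambda}+d)$ gives
$$\|Y_y\|_d\le C\phi_y(dm\bar q_y+d^2)/m^2\le Cd^2m^{-2/3}.$$
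We use Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1). For independent centered variables and $d\ge2$, with an absolute constant $C$,
$$\Big\|\sum_yY_y\Big\|_d\le C\sqrt d\,\Big(\sum_y\mathbb EY_y^2\Big)^{1/2}+Cd\,\big\|\max_y|Y_y|\big\|_d .$$
Take $d=3L$, so that $k^{1/d}\le e$. The right side is at most $C(\sqrt{L/m}+L^3m^{-2/3})\le C\sqrt{L/m}$. Markov's inequality gives a bound of this order except with probability $n^{-3}$.

Finally, $\chi$ is a fixed polynomial in the bounded quantities $(\bar p,G)$. A union bound completes the proof. ∎

**Lemma 3.** *Condition on folds I and II and on the event of Lemma 2. With $\widetilde p$ as in Lemma 1, for $2\le d\le m^{1/4}$,*
$$\big\|(\bar p_s,M_s)(\widetilde p)-(\bar p_s,M_s)(p)\big\|_d\le C\sqrt{d/m},\qquad \big\|\nabla_\zeta(\bar p_s,M_s)(\widetilde p)\big\|_4\le C/\sqrt m .$$

*Proof.* Let $Y=|(\bar p,G)(\widetilde p)-(\bar p,G)(p)|$. The terms of this difference that are linear in $\zeta$ are Gaussian with variance at most $C/m$. The quadratic term in entry $(x,x')$ of $G$ is
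$$m^{-1}\sum_y\phi_y\sqrt{p_y(x)p_y(x')}\;\zeta_{x,y}\zeta_{x',y}.$$
Its summands are independent, centered and subexponential. By (7), its coefficient vector has Euclidean norm at most $Cm^{-1/2}$ and maximum at most $Cm^{-2/3}$. Bernstein's inequality gives $\|Y\|_d\le C\sqrt{d/m}$ for $2\le d\le m^{1/3}$. Since $M$ is cubic in $(\bar p,G)$, it changes by at most $C(Y+Y^3)$. The first claim follows.

Next, $|\nabla_\zeta\bar p(\widetilde p)|^2=1/m$, and
$$|\nabla_\zeta G(\widetilde p)|^2\le\frac4m\sum_y\phi_y^2\bar q_y|\widetilde p_y|^2\le\frac8m\sum_y\phi_y^2\Big(\bar q_y^3+\frac{\bar q_y^2|\zeta_{\cdot,y}|^2}m\Big).$$
By (7), the right side has $L^4$ norm at most $C/m$. Passing to $M$ multiplies the gradient by at most $C(1+Y)^2$. Hölder's inequality gives the second claim. ∎

We now fix the constants of the expansion. Assumption 3.1(3) and $p^*\ge(1-\gamma)p_e$ give, entrywise,
$$\gamma p^{*\top}P^\pi=p^{*\top}-(1-\gamma)p_e^\top\le\{1-(1-\gamma)c_0\}p^{*\top},\qquad p^{*\top}P^b\le\frac{p^{*\top}}{c_0^2(1-\gamma)} .$$
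We can therefore choose $t_0\in(1,2)$ and $\epsilon_0,\vartheta\in(0,1)$, depending only on $(\gamma,c_0)$, such that
$$K=t_0\gamma P^\pi+\epsilon_0P^b\quad\text{satisfies}\quad K\mathbf 1\le\vartheta\mathbf 1,\qquad p^{*\top}K\le\vartheta p^{*\top}. \tag{8}$$
In particular, $t_0\gamma<1$. Let $\mathcal Z$ be the set of all points $(\bar p,\varpi M/\chi)$ with $\varpi\in[1/2,3/2]$ that can arise under Assumption 3.1, for any $k$.

**Lemma 4.** *There are real polynomials $W_j(\cdot\,;\tilde a)$, depending only on $\pi(1\mid s)$, $\gamma$ and $c_0$, and a constant $\epsilon_1\in(0,1)$, with the following properties.*

1. *$\sum_jW_j=W$ on $\mathcal Z$.*
2. *$|W_j(z;\tilde a)|\le(2+|z|)^{C(j+1)}$ for all $z\in\mathbb C^8$.*
3. *For $z^*\in\mathcal Z$, the series $\sum_jt^jW_j(z;\tilde a)$ converges uniformly on the complex set $|t|\le2$, $|z-z^*|\le2\epsilon_1$. There it stays within $\epsilon_0$ of $W(z^*;\tilde a)$.*

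*Proof.* By the formulas in Section A.2, $\mathcal Z$ is bounded, and $g_2$ and $g_3=g_1^2+4g_0g_2$ lie between positive constants on it. On $\mathcal Z$, the fraction in (2) equals
$$\tfrac12\{2\pi(1\mid s)-1\}\,g_3\,(g_3g_2^2)^{-1/2}+\tfrac12\,g_1\,(g_2^2)^{-1/2}.$$
For $D\in\{g_3g_2^2,\,g_2^2\}$, let $\bar D$ be a constant upper bound for $D$ on $\mathcal Z$. Then $|1-D/\bar D|\le1-c$ on a complex neighborhood of $\mathcal Z$ of fixed radius. Substitute
$$D^{-1/2}=\bar D^{-1/2}\sum_{i\ge0}\binom{2i}i4^{-i}(1-D/\bar D)^i .$$
This extends $W$ to a bounded holomorphic function on that neighborhood.

Let $W_j$ collect the terms with $ji_0\le i<(j+1)i_0$, and put the leading $1$ of (2) in $W_0$. The first two properties follow. For a large enough constant $i_0$, we have $|W_j|\le\epsilon_04^{-j}/3$ on the neighborhood for all $j\ge1$. Hence $|\sum_j(t^j-1)W_j|\le\epsilon_0/2$ for $|t|\le2$. By Cauchy's estimate, we can choose $\epsilon_1$ so that $W$ changes by at most $\epsilon_0/2$ within distance $2\epsilon_1$ of any $z^*\in\mathcal Z$. ∎

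With the weights (5), define the formal series
$$F(z,t)=\sum_{h\ge0}p_e^\top(t\gamma P_w)^hr_w .$$
Let $F_J(z)$ be the sum of its coefficients of $t^0,\dots,t^J$.

**Lemma 5.** *Let $z_s^*=(\bar p_s,\varpi_sM_s/\chi_s)$ with $\varpi_s\in[1/2,3/2]$, and let $0\le J\le L^2$. Then $|F_J(z^*)-V(\pi)|\le Ct_0^{-J}$. Moreover, for every fixed $z\in\mathbb C^{8k}$ and every $s$,*
$$|\nabla_{z_s}F_J(z)|\le\frac{H(z)}k,\qquad \mathbb E|\widehat F_J(z)-F_J(z)|^2\le\frac{H(z)^2}{km}.$$
*Here $H(z)=C$ if $\max_s|z_s-z_s^*|\le\epsilon_1$, and $H(z)=(2+\max_s|z_s|)^{C(J+1)}$ otherwise.*

*Proof.* We first choose a radius $t_*$ and a bound $B$ with the following property. For $|t|\le t_*$ and $\max_s|z_s'-z_s|\le\epsilon_1$, the series (5) at $z'$ converges uniformly, and
$$|w(s,\tilde a)|\le B,\qquad |t\,w(s,\tilde a)|\le C,\qquad |t\gamma P_w(s,y)|\le K(s,y). \tag{9}$$

If $\max_s|z_s-z_s^*|\le\epsilon_1$, take $t_*=t_0$ and $B=C$. Lemma 4 and Theorem 1 give $|P_w(s,y)|\le P^\pi(s,y)+\epsilon_0P^b(s,y)$, which implies (9).

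Otherwise, take $B=(2+\max_s|z_s|)^C$, with $C$ so large that $B\ge1/\epsilon_0$ and $|W_j(z_s')|\le(B/2)^{j+1}$. With $t_*=B^{-2}$, we get $|w|\le B$ and $|tw|\le\epsilon_0$, which again implies (9).

*Bias and gradient.* By (8) and (9), the series
$$\mathsf V=\sum_h(t\gamma P_w)^hr_w,\qquad \nu^\top=\sum_hp_e^\top(t\gamma P_w)^h$$
converge uniformly. Their entries satisfy $|\mathsf V(s)|\le CB$ and $|\nu(s)|\le Cp^*(s)\le C/k$. Thus $F(z^*,\cdot)$ is bounded and holomorphic on $|t|<t_0$. It equals $V(\pi)$ at $t=1$, so Cauchy's estimate proves the first claim.

Suppose $z'$ differs from $z$ only at state $s$, and mark its quantities with a prime. The resolvent identity gives
$$F(z',t)-F(z,t)=\nu(s)\,\big\{r_{w'}-r_w+t\gamma(P_{w'}-P_w)\mathsf V'\big\}(s).$$
This has modulus at most $CB/k$. By Cauchy's estimates in $z_s$ and $t$, the coefficient of $t^j$ has gradient at most $CBt_*^{-j}/k$. Summing over $j\le J$ proves the gradient bound.

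*Variance.* Fix $|t|\le t_*$, and define
$$\nu_0=p_e,\qquad \nu_{h+1}^\top=\nu_h^\top t\gamma\widehat P_w^{(h)},\qquad \mathsf V_h=\sum_{i=0}^{J-h}(t\gamma P_w)^ir_w,\qquad \mathsf V_{J+1}=0 .$$
Telescoping gives
$$\widehat F(z,t)-p_e^\top\mathsf V_0=\sum_{h=0}^J\nu_h^\top\big\{\widehat r_w^{(h)}+t\gamma\widehat P_w^{(h)}\mathsf V_{h+1}-\mathsf V_h\big\}. \tag{10}$$
The vector in braces depends only on fold $h$. Its coordinates are independent and centered, with variances at most $CB^2/m_h$. The summands are therefore orthogonal, and (10) has second moment at most $CB^2\sum_h\mathbb E|\nu_h|^2/m_h$.

Put $|\nu|_*^2=\sum_s|\nu(s)|^2/p^*(s)$, which is of order $k|\nu|^2$. Cauchy–Schwarz and (8) give
$$\sum_y\frac{\{\sum_s|\nu(s)|K(s,y)\}^2}{p^*(y)}\le\vartheta\sum_{s,y}\frac{|\nu(s)|^2K(s,y)}{p^*(s)}\le\vartheta^2|\nu|_*^2 .$$
The entries of $t\gamma\widehat P_w^{(h)}$ are independent, with variances at most $CP^b(s,y)/m_h$. Hence
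$$\mathbb E\big(|\nu_{h+1}|_*^2\mid\nu_h\big)\le(\vartheta^2+C/m_h)|\nu_h|_*^2\le\vartheta|\nu_h|_*^2,$$
where we used $h\le L^2$. Thus $\mathbb E|\nu_h|^2\le C\vartheta^h/k$, and (10) has second moment at most $CB^2/(km)$.

The coefficients of $p_e^\top\mathsf V_0$ and $F(z,t)$ agree through order $J$. By Cauchy's formula and Minkowski's inequality, the $j$th coefficient of (10) has $L^2$ norm at most $CBt_*^{-j}/\sqrt{km}$. Summing over $j\le J$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Write $b_a=b(a\mid s)$ and $\pi_a=\pi(a\mid s)$. Put $d_y=q(y\mid s,1)-q(y\mid s,0)$ and
$$v(x)=\Pr(X=x\mid s,A=1)-\Pr(X=x\mid s,A=0).$$
The entry $(\Pi p_y)(x)$ is the covariance of $1\{X=x\}$ and $1\{S'=y\}$ given $S=s$. Conditional independence gives $\Pi p_y=b_0b_1d_yv$. Since $e_R^\top v=\Delta_R$, we obtain the formula for $\chi$, and
$$M=\chi\,v/\Delta_R .$$
The lower bound on $\chi$ follows from $b_0b_1\ge c_0/2$ and
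$$4c_0^2\le\Big(\sum_y|d_y|\Big)^2\le\sum_y\phi_yd_y^2\;\sum_y\phi_y^{-1}.$$

Now let $\xi=\varpi v/\Delta_R$ with $\varpi>0$. We have $\mathbb E\{e_C(X)\mid s,A\}=\Delta_{\widetilde A}\Delta_R(A-b_1)^2$. Therefore
$$g_0=\varpi,\qquad g_1=\varpi(b_0-b_1)\Delta_{\widetilde A},\qquad g_2=\varpi b_0b_1\Delta_{\widetilde A}^2,\qquad g_1^2+4g_0g_2=\varpi^2\Delta_{\widetilde A}^2 .$$
The fraction in (2) thus equals $(\pi_1-b_1)/(b_0b_1\Delta_{\widetilde A})$. Also, $\mathbb E(\widetilde A-e_{\widetilde A}^\top\bar p\mid s,A=a)=\Delta_{\widetilde A}(a-b_1)$. The conditional mean of $W$ is therefore
$$1+\frac{(\pi_1-b_1)(a-b_1)}{b_0b_1}=\frac{\pi_a}{b_a}. \qquad ∎$$

### A.3 Proof of Theorem 2

**Step 1: Decomposition of the risk.** Suppose $J\ge0$; the other case is treated in Step 3. Condition on folds I and II and on the event of Lemma 2, whose complement contributes at most $C/n$. On this event, $\bar\chi_s\ge\chi_0+e_n$ and $\chi_s/\bar\chi_s\in[\delta,1]$. Hence $z^*=z(p)$ is of the form required by Lemma 5.

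Clipping does not increase the error. Apply Lemma 1 conditionally on the folds $h=0,\dots,J$. With $\widetilde z=z(\widetilde p)$, the risk is at most $\mathbb E|\widehat F_J(\widetilde z)-V(\pi)|^2$. This is bounded by
$$3|F_J(z^*)-V(\pi)|^2+3\,\mathbb E|F_J(\widetilde z)-F_J(z^*)|^2+3\,\mathbb E|\widehat F_J(\widetilde z)-F_J(\widetilde z)|^2 . \tag{11}$$

Let $\mu_s=(\bar p_s,M_s/\bar\chi_s)$, and let $\widetilde\mu_s$ be its value at $\widetilde p$. Put
$$\eta=\max_s|\widetilde\mu_s-\mu_s|,\qquad \sigma=\frac1{\sqrt m\,(\chi_0+e_n)}\ge\frac1{\sqrt m}.$$
Lemma 3 and $k^{1/L}\le e$ give, for $L\le d\le m^{1/4}$,
$$\|\eta\|_d\le C\sigma\sqrt d,\qquad \|\nabla_\zeta\widetilde\mu_s\|_4\le C\sigma. \tag{12}$$

Write (4) as $z_s=\Psi(\mu_s)$. We have $|\mu_s|\le C$, and $|\mathsf T_\kappa(u)|\le(1+2|u|)^\kappa$ for all complex $u$. The maximum principle and Cauchy's estimate then give $|\Psi(\mu)|+|\nabla\Psi(\mu)|\le(2+|\mu|)^{C\kappa}$. Consequently, for a constant $C_3$,
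$$\widetilde H:=H(\widetilde z)\Big\{1+\max_s|\nabla\Psi(\widetilde\mu_s)|\Big\}\le(2+\eta)^{C_3\kappa(J+1)}. \tag{13}$$
There is also a constant $\epsilon_2\in(0,1)$ such that $\widetilde H\le C$ whenever $\kappa\le2$ and $\eta\le\epsilon_2$. None of these constants depends on $C_2$ or $c_1$.

Bound the first and third terms of (11) by Lemma 5. For the second, use the gradient inequality of Lemma 1, the chain rule and Lemma 5. Each $\widetilde\mu_s$ depends only on the Gaussians attached to $s$. By Cauchy–Schwarz and (12), (11) is at most
$$Ct_0^{-2J}+C\,\mathbb E\Big[\widetilde H^2\Big\{\frac1{km}+\frac1{k^2}\sum_s|\nabla_\zeta\widetilde\mu_s|^2\Big\}\Big]\le Ct_0^{-2J}+C(\mathbb E\widetilde H^4)^{1/2}\frac{\sigma^2}k. \tag{14}$$

**Step 2: The case $\chi_0>C_2e_n$.** Take $C_2\ge1$, so that $\delta>1/4$ and $\kappa\le2$. Let $d=\max\{L,8C_3(J+1)\}$, which is at most $CL$. Since $\sigma\le1/(C_2\sqrt L)$, (12) gives $\|\eta\|_d\le C/C_2$. Fix $C_2$ so that this is at most $\epsilon_2/3$.

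On $\{\eta>\epsilon_2\}$ we have $2+\eta\le3\eta/\epsilon_2$. Thus (13) yields
$$\mathbb E\widetilde H^4\le C+\mathbb E(3\eta/\epsilon_2)^d\le C+1 .$$
The bound (14) is therefore at most
$$\frac C{n^2}+\frac C{km\chi_0^2}\lesssim\frac1{n^2}+\frac{(k+2m)^2}{km^3}\lesssim\frac{k^4}{n^3}+\frac1n .$$

**Step 3: The case $\chi_0\le C_2e_n$.** Since $e_n\to0$, this case forces $m\le k$ for large $k$. Then $L\asymp\log k$, $\chi_0\asymp m/k$, and
$$\frac L\kappa\asymp L\Big(\frac{\chi_0}{e_n}\Big)^{1/2}\asymp\frac{(mL)^{3/4}}{k^{1/2}}\asymp\Lambda .$$
In particular, $\Lambda\lesssim\log k$. If $J<0$, then $\Lambda$ is bounded and the theorem is trivial.

Otherwise, $\kappa(J+1)\le c_1L$. Since $\sigma\le L^{-1/2}$, (12) gives $\|\eta\|_L\le C$. For a small enough constant $c_1$, (13) and Jensen's inequality give
$$\mathbb E\widetilde H^4\le\|2+\eta\|_L^{4C_3c_1L}\le k .$$
Hence (14) is at most $Ct_0^{-2J}+Ck^{-1/2}\le Ce^{-c\Lambda}$. ∎

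### A.4 Proof of Theorem 3

We use the construction of Section 6. All $o(1)$ terms are as $k\to\infty$, uniformly in the other parameters.

**Step 1: The instances satisfy Assumption 3.1.** Fix the parameters $(\lambda_s,\beta_s)$. The heavy mass and the light mass of a row are each a sum of independent $[0,1]$ variables with total mean $\bar m$. A column sum $\sum_sZ_{s,i}$ has mean $2\rho k_1\le5\bar m$. Since $\bar m\ge k^{1/3}$, Chernoff's bound shows that, with probability $1-o(1)$:

- every heavy or light row mass lies in $[3\bar m/4,\,5\bar m/4]$;
- every column sum is at most $6\bar m$.

Work on this event. Conditional independence holds by construction, and $\Delta_{\widetilde A}=\alpha_s$, $\Delta_R=\beta_s$. The total variation distance equals $1$ on $\mathcal S_2$. On $\mathcal S_1$ it equals the light fraction of the row, which is at least $3/8$.

For $y\in\mathcal S_2$, we have $\sum_{s\in\mathcal S_1}q(y\mid s,a)\le4$. Thus every column sum of $P^b$ is at most $5$. Under $\pi$, the law of the state at any time is constant on $\mathcal S_1$. It follows that $p^*(s)\le4/k_1\le8/k$ for every $s$.

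Under $b$, any state leads to any state in two steps with probability at least $1/(4k)$. Counting only odd times, the number of visits to a given state dominates a Binomial$(\lceil n/2\rceil,1/(4k))$ variable. All states are therefore visited at least $n/(16k)$ times, except with probability $ke^{-n/(64k)}\le1/n$.

Under $\pi$, the chain alternates between $\mathcal S_1$ and $\mathcal S_2$. Hence
$$V(\pi)=V_0+V_1\bar\beta,\qquad \bar\beta=\frac1{k_1}\sum_{s\in\mathcal S_1}\beta_s, \tag{15}$$
where $V_0$ and $V_1\ge1/4$ depend only on $k$ and $\gamma$.

**Step 2: Reduction to a Poisson experiment.** Consider the experiment that reveals a Poisson$(Z_s)$ number of i.i.d. transitions from each $s\in\mathcal S_1$. On the event of Step 1, $Z_s\ge3\bar m/2$. So all these numbers are at least $\bar m$ with probability $1-o(1)$.

In the trajectory data, each step is at a given $s\in\mathcal S_1$ with conditional probability at most $1/k$. With probability $1-o(1)$, no such state is visited more than $\bar m=2n/k$ times. The initial law and the transition laws from $\mathcal S_2$ are known. We can therefore simulate the trajectories from the Poisson experiment, using its transitions in random order, with failure probability $o(1)$.

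Suppose two priors, labeled $\pm$, on $(\lambda_s,\beta_s)_{s\in\mathcal S_1}$ have the following properties:

- their marginal laws in the Poisson experiment are within total variation distance $1/2$;
- under prior $\pm$, we have $\pm(\bar\beta-7/10)\ge\epsilon$ with probability $1-o(1)$.

Run any estimator on the simulated data and compare it with $V_0+7V_1/10$. The two error probabilities of this test sum to at least $1/2$. By (15) and Markov's inequality, each is at most $o(1)$ plus $16/\epsilon^2$ times the estimator's worst-case risk. Hence
$$\mathcal R\ge c\epsilon^2. \tag{16}$$

**Step 3: The likelihood.** Fix $s\in\mathcal S_1$ and drop its index. Given $(\lambda,\beta)$, the data on different pairs are i.i.d. Given its mass and tilt, pair $i$ receives a Poisson$(Z_i)$ number $\mathsf n$ of marks $u=(u_1,u_2,u_3)\in\{\pm1\}^3$. Here $u_1=2\widetilde A-1$, $u_2=2R-1$, and $u_3$ is the position within the pair. Averaging over the hidden action, a mark has law
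$$\tfrac18\big(1+u_1u_2/2\big)\{1+\tau_ig_\beta(u)\},\qquad g_\beta(u)=\frac{u_3(\alpha u_1+\beta u_2)}{1+u_1u_2/2}\in[-1,1].$$

Let $\mathbb Q$ be the law of the data on a heavy pair. With products taken over the marks, put
$$\psi_\beta=\tfrac12\prod(1+g_\beta)+\tfrac12\prod(1-g_\beta).$$
Then $0\le\psi_\beta\le2^{\mathsf n}$ and $\mathbb E_{\mathbb Q}(\psi_\beta\mid\mathsf n)=1$. Moreover, $\psi_\beta=1$ when $\mathsf n\le1$. After averaging over the mass and tilt, the density of the data on a pair with respect to $\mathbb Q$ is
$$f_{\lambda,\beta}=\rho+(1-\rho)\,e\,1\{\mathsf n=0\}+\frac{\rho e}\lambda\Big[e^{-\lambda}\lambda^{\mathsf n}\psi_\beta-1\{\mathsf n=0\}\Big]. \tag{17}$$

This expression is entire in $\lambda$, and integrates to one for every complex $\lambda$. Its value at $\lambda=0$ is
$$f_0=\rho+(1-2\rho)\,e\,1\{\mathsf n=0\}+\rho e\,1\{\mathsf n=1\}\ \ge\ \rho,$$
a probability density that does not depend on $\beta$. For $|\lambda|\le1$, we have $|f_{\lambda,\beta}-f_0|\le C\rho|\lambda|2^{\mathsf n}$.

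Let $\mathcal L_{\lambda,\beta}$ be the product of $f_{\lambda,\beta}/f_0$ over the $k_2$ pairs. With norms taken under $(f_0\mathbb Q)^{\otimes k_2}$,
$$\|\mathcal L_{\lambda,\beta}\|_2^2=\Big(1+\int\frac{|f_{\lambda,\beta}-f_0|^2}{f_0}\,d\mathbb Q\Big)^{k_2}\le\exp(C\bar m|\lambda|^2),\qquad |\lambda|\le1. \tag{18}$$

**Step 4: The exponential term.** Let $D=\lceil2\log k\rceil$ and $\lambda_*=\sqrt{D/\bar m}\le1$. By (18), Cauchy's formula and Minkowski's inequality, the $j$th Taylor coefficient of $\lambda\mapsto\mathcal L_{\lambda,\beta}$ has norm at most $e^{CD}\lambda_*^{-j}$. Set $\lambda_+=c_2\lambda_*$ for a small constant $c_2\le1/2$. On $[0,\lambda_+]$, the Taylor remainder after order $D$ then has norm at most
$$2e^{CD}c_2^{D+1}\le e^{-D}. \tag{19}$$

Put $\lambda_-=2\rho$, and note that $\lambda_-/\lambda_+\asymp(\Lambda/\log k)^2$. Suppose first that $\Lambda\le c_3\log k$ for a small constant $c_3$. Then $\lambda_-\le\lambda_+/4$, and in particular $\rho\le1/2$.

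Let $x_0<\dots<x_D$ be the extreme points of $\mathsf T_D$, mapped affinely to $[\lambda_-,\lambda_+]$. Let $a_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Then
$$\sum_ja_j=1,\qquad \sum_ja_jx_j^i=0\quad(1\le i\le D). \tag{20}$$
The signs of the $a_j$ alternate, as do the values $\pm1$ of the mapped Chebyshev polynomial at the nodes. Interpolating that polynomial gives
$$\Gamma:=\sum_j|a_j|=\mathsf T_D\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)\le\Big(\frac{1+\sqrt{\lambda_-/\lambda_+}}{1-\sqrt{\lambda_-/\lambda_+}}\Big)^D\le e^{C\Lambda}\le k^{1/4},$$
where the last inequality holds for small enough $c_3$.

Define the prior $\pm$ independently across $s\in\mathcal S_1$. Draw $j$ with probability $|a_j|/\Gamma$, and set
$$\lambda_s=x_j,\qquad \beta_s=\frac7{10}\pm\frac{\operatorname{sign}(a_j)}{10}.$$
At one state, the two marginal likelihood ratios differ by
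$$\Gamma^{-1}\sum_ja_j\big(\mathcal L_{x_j,4/5}-\mathcal L_{x_j,3/5}\big).$$
The Taylor terms of order zero cancel because $\mathcal L_{0,\beta}=1$. Those of orders $1,\dots,D$ cancel by (20). By (19), the total variation distance at one state is at most $e^{-D}\le k^{-2}$. Over all states it is at most $1/k$.

Under prior $\pm$, $\bar\beta$ has mean $7/10\pm1/(10\Gamma)$ and variance at most $1/k$. Since $\Gamma\le k^{1/4}$, Chebyshev's inequality shows that (16) applies with $\epsilon=1/(20\Gamma)$. Therefore $\mathcal R\ge ce^{-C\Lambda}$.

If instead $\Lambda>c_3\log k$, use
$$\log n\le\tfrac43\log\Lambda+\tfrac53\log k. \tag{21}$$
It gives $e^{-C\Lambda}\le1/n$ for a large enough $C$, and the required bound follows from Step 5.

**Step 5: The polynomial terms.** Suppose $\rho\le1/2$. For all $s\in\mathcal S_1$, take $\lambda_s=2\rho$ and $\beta_s=7/10\pm\epsilon$, with $\epsilon\le1/10$. The two functions $\psi_\beta$ agree when $\mathsf n\le1$, and otherwise differ by at most $C\mathsf n2^{\mathsf n}\epsilon$. By (17), the two densities differ by at most $C\rho^2\mathsf n2^{\mathsf n}\epsilon$, and both are at least $\rho$. Their $\chi^2$ divergence is thus at most $C\rho^3\epsilon^2$.

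Summing over states and pairs, the Kullback–Leibler divergence is at most
$$Ck^2\rho^3\epsilon^2\le Cn^3\epsilon^2/k^4 .$$
Take $\epsilon=ck^2/n^{3/2}$, which is at most $1/10$ because $n\ge k^{4/3}$. Pinsker's inequality and (16) give $\mathcal R\ge ck^4/n^3$. If $\rho>1/2$, then $k^4/n^3\le C/n$, so only the bound $c/n$ remains to be proved.

For that bound, give every state the transition kernel used on $\mathcal S_2$. In (6), take $\alpha_s=3/4$ and $\beta_s=7/10\pm c/\sqrt n$ at every state. Both models satisfy Assumption 3.1, by the arguments of Step 1. Their values differ by at least $c/\sqrt n$. Even with the actions revealed, their Kullback–Leibler divergence is at most $Cc^2$. For small $c$, the two-point argument gives $\mathcal R\gtrsim1/n$.

The largest of the three lower bounds is at least a third of their sum. ∎

### A.5 Proof of Corollary 1

If $n\ge Cn^*(\varepsilon)$, each term of the bound in Theorem 2 is at most $\varepsilon^2/3$.

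If $n\le cn^*(\varepsilon)$, then $n$ is at most $3c$ times one of the three terms of $n^*(\varepsilon)$. For the first term, $\Lambda\le(3c)^{3/4}\log(1/\varepsilon)$. When $c$ is small, Theorem 3 then gives $\mathcal R\gtrsim\varepsilon$, which exceeds $\varepsilon^2$ for small $\varepsilon$. For the other two terms, the corresponding polynomial term in Theorem 3 exceeds $\varepsilon^2$.

The first two rows of the table follow by substitution. In the last two rows, $\Lambda$ is at least a large multiple of $\log k$. Then (21) gives $e^{-c\Lambda}\le1/n$, and the two theorems agree up to constants. ∎

### A.6 Proof of Proposition 1

In (1), replace $G$ by $gg^\top$, where $g=\sum_yl(s,y)p_y$. In fold II, use the plug-in estimate of $gg^\top$. As in Section A.2,
$$\Pi g=b_0b_1\Big\{\sum_yl(s,y)d_y\Big\}v .$$
Hence $M=\chi v/\Delta_R$ still holds, now with $\chi\ge c_0^6/4$. Set $\chi_0=c_0^6/4$.

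The pair $(\bar p,g)$ is linear in $p$ with coefficients bounded by one, and $M$ is a fixed polynomial in this pair. Bernstein's inequality therefore gives the bound on $|\widehat\chi_s-\chi_s|$ in Lemma 2. Gaussian moment bounds give Lemma 3. Lemmas 1, 4 and 5 are unchanged.

For large $k$ we have $\chi_0>C_2e_n$, so Steps 1 and 2 of Section A.3 apply. They bound the risk by $C/n+C/(km\chi_0^2)\lesssim1/n$.

If $A$ is observed, index the cells of folds II and III by $(x,a)$ instead of $(x,y)$, and take $g(x)=\Pr(X=x,A=1\mid S=s)$. Then $\Pi g=b_0b_1v$, and the same argument applies. ∎
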